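\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\phat}{\hat p}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\bfseries Sharp detection floors for information leakage\\ from model predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Predictions and outcomes are often the only evidence on which a model can be audited
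for leakage. Jacobs showed that a calibrated leak is invisible when its output law
equals that of an honest predictor. We determine how far from honest a leak must be
before $n$ predictions reveal it. The auditor may hold any prior knowledge about the
distribution of legitimate risk, and the severity $D$ of a leak is its squared
Hellinger distance from the output laws that this knowledge allows. For every convex
prior, one test catches all calibrated leaks with $D\gtrsim(\log\log n)/n$. For priors
that need not be convex, such as a ceiling on concordance, the rate is
$\sqrt{\log n}/n$. For leaks that rank correctly but may be miscalibrated it is
$(\log n)/n$. We prove that none of the three rates can be improved in the worst case
over priors. In particular, there are calibrated leaks that match no honest law, that
an auditor who knew their law would catch with vanishing error, and that blind tests
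nevertheless miss. The optimal test for calibrated leaks uses the predictions alone to
choose a threshold-weighted net benefit, and then evaluates it on held-out outcomes.
\end{abstract}

\section{Introduction}

A model leaks if its predictions draw on information that will be missing at
deployment \cite{kaufman}, a fault found across many fields that use machine learning
\cite{kapoor}. Jacobs \cite{jacobs} asked what an auditor can learn about it from
predicted risks and outcomes alone. The main result there (Proposition~1) is that every
calibrated output law arises from an honest predictor in some population, so a leak
with a matching law cannot be detected. Detection therefore needs a prior, such as a
ceiling on discrimination. That result concerns laws that are exactly equal. It leaves
open which leaks can be detected from a finite cohort once a prior is supplied.

The closest finite-sample work is by Shi, Wang and Ma \cite{shi}, who test a trade-off
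(ROC) curve against a single benchmark. For monotone likelihood ratios they bound the
detectable gap at one operating point, from above at noise scale $(\log n)/n$ and from
below at scale $1/n$. Their separation is pointwise and ours aggregates all thresholds,
so neither result contains the other. Without structure, uniform power is impossible
\cite{barber,shi}. At the other extreme, a \emph{known} law can be told from a convex
class at squared Hellinger distance of order $1/n$ \cite{lecam}. In the Gaussian
sequence model of dimension $k$, testing an orthant costs a factor of at least
$k/\log^3k$ \cite{juditsky,blanchard}, and testing against monotone alternatives costs
$\sqrt{\log k}$ \cite{wei}.

Our question is: \emph{how much does an auditor lose by not knowing the law of the
leak?} We answer it up to constant factors, with no smoothness or prevalence
assumptions. Calibration lowers the loss from $\log n$ to $\log\log n$, and does not
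remove it.

\paragraph{Contributions.}
(i) A framework covering arbitrary priors (Section~\ref{sec:framework}). (ii) An
impossibility theorem for leaks that match no honest law
(Section~\ref{sec:impossible}). (iii) Tests that attain its bounds
(Sections~\ref{sec:catch} and~\ref{sec:methods}). (iv) The resulting trichotomy of
sharp floors (Section~\ref{sec:trichotomy}). (v) Consequences for near-label leaks and
for net benefit (Section~\ref{sec:results}).

\section{Framework}
\label{sec:framework}

\paragraph{Setup.}
The auditor sees $n$ independent pairs $Z_i=(\phat_i,y_i)$ with law $P$ on
$\cZ=[0,1]\times\{0,1\}$. Write $Pf=\int f\,dP$. The \emph{calibration curve} is
$q_P(s)=P(y=1\mid\phat=s)$, and $G_P$ is the law of $q_P(\phat)$. We call $P$
\emph{calibrated} if $q_P(s)=s$, and \emph{monotone} if $q_P$ has a nondecreasing
version. The calibrated law with score marginal $F$ is denoted $P_F$. The empirical laws
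of the pairs and of the scores are $\hat P$ and $\hat F$. Constants $c,C>0$ are universal
unless stated otherwise.

\paragraph{Priors and honest laws.}
Let $\mu$ be the probability of $y=1$ given all information admissible at prediction
time, including any random seed. A legitimate predictor is a function of that
information, so $\Prob(y=1\mid\mu,\phat)=\mu$. A \emph{prior} is a nonempty set $\cG$ of
laws on $[0,1]$, the laws of $\mu$ that the auditor considers possible. The
\emph{honest class} $\cH(\cG)$ consists of the laws of $(\phat,y)$ obtained from any
joint law of $(\mu,\phat)$ with $\mathrm{Law}(\mu)\in\cG$ by drawing
$y\sim\mathrm{Bernoulli}(\mu)$. Honest predictors need not be calibrated.

A prior is \emph{convex} if it is closed under mixing two of its members. Examples are a
known risk law, a bound $\mu\le M$, ceilings on net benefit at any set of thresholds,
and a lower bound on the achievable Brier score. A ceiling on concordance is in general
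not convex, since pooling populations with different base rates can raise concordance.

\paragraph{Severity.}
With $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, the \emph{severity} of $P$ is
\[
D(P)=D_\cG(P)=\inf_{Q\in\cH(\cG)}h^2(P,Q)\in[0,2].
\]
A test may be randomized and may depend on $\cG$ and $n$. It has \emph{level} $\alpha$ if
it rejects with probability at most $\alpha$ under every honest law.

\paragraph{Payoffs and their price.}
A \emph{payoff} is a measurable $f:\cZ\to[-1,1]$ with finitely many values. With
$v(x)=x+x^2$, its \emph{price} is
\begin{equation}
\sigma(f)=\sup_{Q\in\cH(\cG)}Q\,v(f)
=\sup_{G\in\cG}\int\max_s\big[\mu\,v(f(s,1))+(1-\mu)\,v(f(s,0))\big]\,G(d\mu),
\label{eq:price}
\end{equation}
and its \emph{margin} under $P$ is $J(f)=Pf-\sigma(f)$. We write $\sigma_G,J_G,D_G$ when
$\cG=\{G\}$.

Two countable classes of payoffs are used. The class $\cM$ consists of those with
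$f(\cdot,1)$ nondecreasing, $f(\cdot,0)$ nonincreasing, and rational values and jump
points. The class $\cS$ consists of the \emph{proper scores} $S(p,y)=a_{k(p),y}$, where
$a_1,\dots,a_m$ is a list of rational points of $[-1,1]^2$ and $k(p)$ is the first index
maximizing $(1-p)a_{k,0}+pa_{k,1}$. Up to a function of $y$ and the treatment of ties,
these are positive combinations of net benefits at finitely many thresholds
\cite{schervish,vickers}, that is, the diagnostics of \cite{jacobs} with discrete weights.

\section{The impossibility result in finite samples}
\label{sec:impossible}

We begin with two elementary statements. A \emph{relabeling} passes the score through a
Markov kernel that does not see $y$. The lemma is a form of Blackwell's comparison of
experiments \cite{blackwell,degroot}. The proposition uses standard arguments
\cite{lecam,bahadur,barber}.

\begin{lemma}[Relabeling]
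\label{lem:relabel}
The class $\cH(\cG)$ is closed under relabeling, and is convex if $\cG$ is. Every $P$
belongs to $\cH(\{G_P\})$, and $D(P)$ depends on $P$ only through $G_P$.
\end{lemma}

\begin{proposition}[Elementary invisibility]
\label{prop:basic}
Fix a prior and a test of level $\alpha$.
\begin{enumerate}
\item[(i)] Its power against any $P$ is at most $\alpha+\sqrt{nD(P)}$.
\item[(ii)] If $\cG$ contains every law without an atom at $1$, then $D(P)=0$ for all $P$.
\item[(iii)] Suppose some $G\in\cG$ has mean $P(y=1)$. For each $\epsilon>0$ there is a
law $P'$ with $D(P')=D(P)$ against which the power is at most $\alpha+\epsilon$.
\end{enumerate}
\end{proposition}

The impossibility result of \cite{jacobs} is the case $D=0$ of part~(i). The bound in
(i) says nothing once $nD\ge1$. Our first theorem shows that invisibility persists while
$nD\to\infty$.

\begin{theorem}[Invisibility of unmatched leakage]
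\label{thm:lower}
For each $\epsilon\in(0,1)$ there are $c_\epsilon>0$ and $n_\epsilon$ such that the
following holds for $n\ge n_\epsilon$. In each case below, every test of level $\alpha$
has power at most $\alpha+\epsilon$ against some law $P$ of the stated kind.
\begin{enumerate}
\item[(a)] For a certain convex prior, not depending on $n$: $P$ is calibrated and
$D(P)\ge c_\epsilon(\log\log n)/n$.
\item[(b)] For a certain convex prior, not depending on $n$: $P$ is monotone and
$D(P)\ge c_\epsilon(\log n)/n$.
\item[(c)] For a certain finite prior $\cG_n$: $P$ is one fixed calibrated law and
$D(P)\ge c_\epsilon\sqrt{\log n}/n$.
\item[(d)] For certain priors consisting of one fixed risk law: as in (a) and (b), with
$\log\log n$ replaced by $\log\log n/(\log\log\log n)^3$ and $\log n$ by
$\log n/(\log\log n)^3$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
We perturb a decision curve independently at $L$ thresholds, each by about one standard
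error. A monotone law has room for $L\asymp\log n$ such thresholds, and a calibrated law
for $L\asymp\log\log n$. The prior admits a random list of sign patterns. The list is long
enough that a sample cannot tell whether its pattern is on it. It is also short enough
that a fresh pattern lies far from all mixtures of the listed ones. Full proofs for this
section are in Appendix~\ref{app:proofs}.
\end{proof}

\section{What a blind test can catch}
\label{sec:catch}

The converse rests on two lemmas. The first says that threshold-weighted net benefit
recovers the severity within a factor of eight, for every convex prior.

\begin{lemma}[Proper scores measure severity]
\label{lem:witness}
Write $D=D(P)$. For every prior and every payoff $f$,
\begin{equation}
J(f)\le2D,\qquad Pf^2\le16D-4J(f).
\label{eq:selfbound}
\end{equation}
If the prior is convex and $S^P(s,y)=S(q_P(s),y)$, then $\sup_{S\in\cS}J(S^P)\ge D/4$.
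Consequently, for a convex prior, $\sup_\cS J\ge D/4$ when $P$ is calibrated and
$\sup_\cM J\ge D/4$ when $P$ is monotone.
\end{lemma}

The second gives the cost of searching for a good payoff. For a calibrated law the search
can be done on the scores, without the noise of the outcomes.

\begin{lemma}[Cost of the search]
\label{lem:deviation}
Let $n\ge16$ and $\delta\in(0,1/2)$, and let $P$ be any law, with score marginal $F$. Each
of the following holds with probability at least $1-\delta$:
\begin{align}
|\hat Pf-Pf|&\le\frac{Pf^2}{400}+C\,\frac{\log n+\log(1/\delta)}{n}
&&\text{for all }f\in\cM,\label{eq:devM}\\
|P_{\hat F}S-P_FS|&\le\frac{P_FS^2}{400}+C\,\frac{\log\log n+\log(1/\delta)}{n}
&&\text{for all }S\in\cS.\label{eq:devS}
\end{align}
\end{lemma}

\begin{proof}[Proof sketch]
The expected score $\psi(p)$ is convex, and $P_FS^2=\int[\psi^2+p(1-p)\psi'^2]\,dF$. On a
band $\ell^2<1-p\le\ell$ the weight $p(1-p)$ is at least half the squared width. The
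derivative term then controls the variation of $\psi$, and the band contributes only a
bounded number of degrees of freedom. Repeated squaring reaches $1/n$ in
$O(\log\log n)$ steps. See Appendix~\ref{app:finite}.
\end{proof}

\begin{theorem}[Blind detection]
\label{thm:upper}
Let $n\ge32$ and $\alpha\in(0,1/2)$. In each case below there is a test of level $\alpha$
with power at least $1-\alpha$ against all laws of the stated kind.
\begin{enumerate}
\item[(a)] For every convex prior: calibrated $P$ with
$D(P)\ge C(\log\log n+\log(1/\alpha))/n$.
\item[(b)] For every prior: monotone $P$ with $D(P)\ge C(\log n+\log(1/\alpha))/n$.
\item[(c)] For every prior: calibrated $P$ with $D(P)\ge C_\alpha\sqrt{\log n}/n$, where
$C_\alpha$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}

The level holds for all honest predictors. Calibration and monotonicity are used only
for power.

\section{The trichotomy of floors}
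\label{sec:trichotomy}

Fix $\alpha\in(0,1/2)$. The \emph{detection floor} of a class of laws under a prior is the
infimum of those $r\ge0$ for which some test of level $\alpha$ has power at least
$1-\alpha$ against every member with $D>r$.

\begin{table}[ht!]
\centering
\caption{Worst-case detection floors. The last row is the benchmark of an auditor who is
told the law of the leak, in the worst case over that law.}
\label{tab:floors}
\vspace{0.2cm}
\begin{tabular}{@{}lcc@{}}
\toprule
Class of leaks & Convex priors & All priors\\
\midrule
Calibrated & $(\log\log n)/n$ & $\sqrt{\log n}/n$\\
Monotone & $(\log n)/n$ & $(\log n)/n$\\
Unrestricted & $1$ & $1$\\
\midrule
One known law & $1/n$ & $\sqrt{\log n}/n$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Sharp floors]
\label{cor:floors}
For large $n$, the supremum of the detection floor over the indicated priors is given by
Table~\ref{tab:floors}, up to factors depending only on $\alpha$.
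\end{corollary}

The entries $1$ and $1/n$ come from classical arguments. The other five follow from
Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\section{Methods}
\label{sec:methods}

\paragraph{Calibrated leaks and a convex prior.}
Algorithm~\ref{alg:split} is the test of Theorem~\ref{thm:upper}(a). Sample splitting
followed by Markov's inequality is as in \cite{wasserman}, and tests that bet on proper
scores appear in \cite{henzi}. The rate comes from ignoring the outcomes of the first half.

\begin{algorithm}[ht!]
\caption{Split net-benefit test.}
\label{alg:split}
\begin{algorithmic}[1]
\Require pairs $Z_1,\dots,Z_n$; convex prior $\cG$; level $\alpha$
\State $\hat F\gets$ empirical law of the first $\lceil n/2\rceil$ scores
\State $\hat S\gets$ the first $S\in\cS$, in a fixed enumeration, within $1/n$ of
maximizing $P_{\hat F}S-\sigma(S)$
\State reject if $\sum_{i>\lceil n/2\rceil}\big(\hat S(Z_i)-\sigma(\hat S)\big)\ge\log(1/\alpha)$
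\end{algorithmic}
\end{algorithm}

\paragraph{General priors.}
Using the whole sample, define\footnote{The integrand in \eqref{eq:price} is
$3$-Lipschitz in $\mu$. The infima may therefore be taken over a countable
Wasserstein-dense subset of $\cG$, and are measurable.}
\[
T_\cM=\inf_{G\in\cG}\sup_{f\in\cM}\{\hat Pf-\sigma_G(f)\},\qquad
T_\cS=\inf_{G\in\cG}\sup_{S\in\cS}\{P_{\hat F}S-\sigma_G(S)\}.
\]
The test of Theorem~\ref{thm:upper}(b) rejects for large $T_\cM$. The statistic $T_\cS$
takes the predictions at face value, so an honest but overconfident model can make it
large. The test of part~(c) rejects when $T_\cS$ is large and the following screen is
silent.

\begin{lemma}[Calibration screen]
\label{lem:screen}
For $\delta\in(0,1)$ there is a constant $C_\delta$ such that, for $n\ge32$, some
randomized screen has two properties. It fires with probability at most $\delta$ under
every calibrated law. It fires with probability at least $1-\delta$ under every law $Q$,
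with score marginal $F$, for which some $f\in\cM$ satisfies
\[
\Gamma:=P_Ff-Qf\ge C_\delta\sqrt{\log n}/n,\qquad P_Ff^2+Qf^2\le80\,\Gamma.
\]
\end{lemma}

\section{Results for concrete audits}
\label{sec:results}

\subsection{Near-label leaks}
Under the prior $\mu\le M$, the honest laws are those with $q_Q\le M$. At score $s$, the
largest Hellinger affinity between $\mathrm{Bernoulli}(q_P(s))$ and an allowed Bernoulli
law is
\[
a(s)=\cos\big((\arcsin\sqrt{q_P(s)}-\arcsin\sqrt M)_+\big).
\]
Maximizing over the score marginal of $Q$ by Cauchy--Schwarz gives
$D(P)=2-2(\int a^2dF)^{1/2}$. If $q_P=1$ on a head of mass $u$ and $q_P\le M$ elsewhere,
this is
\begin{equation}
D(P)=2-2\sqrt{1-u(1-M)}\in[\,u(1-M),\;2u(1-M)\,].
\label{eq:head}
\end{equation}
A pure head lies outside the honest class whenever the outcome is not deterministic
\cite[Lemma~3]{jacobs}. By Proposition~\ref{prop:basic}, however, that assumption alone
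gives no test power above its level. A quantitative prior, such as the bound $M$ that
\cite{jacobs} uses to set its minimum head width, is necessary.

\subsection{What an undetected leak can gain}
Net benefit at threshold $\tau\in(0,1)$ is $\mathrm{NB}_P(\tau)=Pe/(1-\tau)$, where
$e(s,y)=(y-\tau)\one\{s\ge\tau\}$. If $P$ is calibrated with base rate $\pi$, then
$Pe^2\le\pi$. Inequality \eqref{eq:hell} below gives
\[
\mathrm{NB}_P(\tau)-\sup_{Q\in\cH(\cG)}\mathrm{NB}_Q(\tau)
\le\frac{2\sqrt{\pi D(P)}+D(P)}{1-\tau}\qquad\text{for all }\tau\in(0,1).
\]
So under a convex prior and at a fixed level, a calibrated leak is either caught by
Algorithm~\ref{alg:split} with power $1-\alpha$, or obeys this bound with
$D(P)=O((\log\log n)/n)$.

\section{Discussion}

The impossibility result of \cite{jacobs} is the zero point of a scale. Along that scale,
the point at which detection becomes possible depends on the form of the output and on
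the convexity of the prior.

\paragraph{Recalibration.}
Exact recalibration removes any sign of miscalibration, but honest models can show that
sign too. By Lemma~\ref{lem:relabel} it leaves the severity unchanged, and it moves the leak
into the class with the lowest floor. An auditor therefore has reason to ask for
calibrated predictions.

\paragraph{Blind versus informed auditors.}
The leaks in Theorem~\ref{thm:lower}(a) and~(b) have $nD\to\infty$ under a convex prior. An
auditor who knew the law would catch them with both error probabilities tending to zero,
by \eqref{eq:miss} below. They escape because a blind auditor does not know which
thresholds to examine.

\section{Limitations}
Observations are assumed independent, which out-of-fold predictions are not exactly. The
power guarantees assume exact calibration or monotonicity. The floors are sharp in the
worst case over priors, and a particular prior may allow a lower one. For a single known
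risk law, our worst-case bounds differ by the cubed logarithms in
Theorem~\ref{thm:lower}(d). Constants have not been optimized, and we make no claims
about running time or empirical performance.

\appendix
\section{Proofs}
\label{app:proofs}

For bounded $f$ and laws $P,Q$, put $h=h(P,Q)$, $a=\sqrt{Pf^2}$ and $b=\sqrt{Qf^2}$.
Cauchy--Schwarz, and the triangle inequality for $f\sqrt{dP}$ and $f\sqrt{dQ}$, give
\begin{equation}
|a-b|\le h\|f\|_\infty,\qquad
|Pf-Qf|\le h(a+b)\le2h\min(a,b)+h^2\|f\|_\infty.
\label{eq:hell}
\end{equation}
We also note that $\cS\subset\cM$. For $S\in\cS$ and $p<s$, put $d_y=S(s,y)-S(p,y)$. Then
$pd_1+(1-p)d_0\le0\le sd_1+(1-s)d_0$. Eliminating $d_0$ gives $d_1\ge0$, and eliminating
$d_1$ gives $d_0\le0$. Jumps occur where two rational lines cross.

\subsection{Elementary statements}

\begin{proof}[Proof of Lemma~\ref{lem:relabel}]
Relabeling preserves the law of $\mu$ and the identity $\Prob(y=1\mid\mu,\phat)=\mu$. The
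output law is linear in the joint law of $(\mu,\phat)$, which gives convexity. Taking
$\mu=q_P(\phat)$ shows that $P\in\cH(\{G_P\})$. Relabeling does not increase $h$ and
preserves honesty, so it does not increase $D$. Finally, $P$ and $P_{G_P}$ are relabelings of
each other: use the map $q_P$ in one direction, and the conditional law of $\phat$ given
$q_P(\phat)$ in the other.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(i) For honest $Q$, the total variation distance between $P^{\otimes n}$ and $Q^{\otimes n}$ is
at most $h(P^{\otimes n},Q^{\otimes n})\le\sqrt n\,h(P,Q)$.

(ii) Keep the score marginal and replace $q_P$ by $\min(q_P,1-\epsilon)$. The resulting law
$Q$ is honest, and $h^2(P,Q)\le\|P-Q\|_1\le2\epsilon$. Let $\epsilon\to0$.

(iii) Let $R_0,\dots,R_{m-1}$ be independent and uniform on $[0,1)$. Let $P'$ have uniform
scores and calibration curve $s\mapsto G_P^{-1}\big((ms+R_{\lfloor ms\rfloor})\bmod1\big)$,
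where $G_P^{-1}$ is the quantile function. For every $R$ we have $G_{P'}=G_P$, so
$D(P')=D(P)$. Except with probability $n^2/m$, the $n$ values $\lfloor m\phat_i\rfloor$ are
distinct. Given such scores, and averaging over $R$, the outcomes are independent with
mean $P(y=1)$. This is also their law under the honest predictor that reports an
independent uniform score. The average power is thus at most $\alpha+n^2/m$. Take $m$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Throughout, $n$ is large and $j$ ranges over the positive multiples of $3$.

\paragraph{Two base laws.}
Let $P_0$ be the calibrated law with mass $2^{-i}$ at the score $r_i$, $i\ge1$. We use two
choices of the scores, of thresholds $\tau_j$, and of signed measures $\Delta_j$ on $\cZ$.

\emph{Construction A.} Put $x_i=2^{-2^i}$, $r_i=1-x_i$ and $\tau_j=r_j$. With
$\lambda_j=(x_{j-1}-x_j)/(x_{j-1}-x_{j+1})\in[3/4,1]$, the signed measure
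\[
m_j=2^{-j/2}\big(\lambda_j\delta_{r_{j+1}}+(1-\lambda_j)\delta_{r_{j-1}}-\delta_{r_j}\big)
\]
annihilates affine functions. Set $\Delta_j(ds,1)=s\,m_j(ds)$ and
$\Delta_j(ds,0)=(1-s)\,m_j(ds)$.

\emph{Construction B.} Put $r_i=3/4-2^{-i}$, $\tau_j=(r_j+r_{j+1})/2$ and
\[
\Delta_j=2^{-j/2}\big(\delta_{(r_{j+1},1)}-\delta_{(r_{j+1},0)}-\delta_{(r_j,1)}+\delta_{(r_j,0)}\big).
\]

In both cases $\Delta_j$ has total mass zero and is carried by
$\Omega_j=\{r_{j-1},r_j,r_{j+1}\}\times\{0,1\}$. These sets are disjoint, and
$P_0(\Omega_j)=3.5\cdot2^{-j}$. The density $\chi_j=d\Delta_j/dP_0$ satisfies
$|\chi_j|\le8\cdot2^{j/2}$, so $\beta_j:=P_0\chi_j^2\le224$.

Let $e_j(s,y)=(y-\tau_j)\one\{s>r_j\}$, $b_j=\Delta_je_j$ and $f_j=e_j/b_j$. Then
$\Delta_kf_j=\one\{k=j\}$. In B we have $b_j=2^{-j/2}$. In A we have
$b_j=2^{-j/2}\lambda_j(x_j-x_{j+1})\ge2^{-j/2}x_j/2$, and
$P_0(e_j^2\mid r_i)\le x_j^2+x_i\le2x_j^2$ for $i>j$. So in both cases
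$P_0(f_j^2\mid r_i)\le8\cdot2^j\one\{i>j\}$. For a finite index set $A$, let
$f_A=\sum_{j\in A}f_j$. Minkowski's inequality and $8/(1-2^{-3/2})^2\le20$ give
$P_0(f_A^2\mid r_i)\le20\sum_{j\in A,\,j<i}2^j$. Summing against $2^{-i}$,
\begin{equation}
P_0f_A^2\le20|A|.
\label{eq:fA}
\end{equation}

\paragraph{Perturbations.}
Let $L=L_n$ be the largest power of two with $2^{6L}\le\frac18\log_2n$ in A, or with
$6L\le\frac18\log_2n$ in B. Then $L\asymp\log\log n$ in A and $L\asymp\log n$ in B. Let
$I_L=\{3L,3L+3,\dots,6L-3\}$. These sets have $L$ elements and are disjoint for distinct
powers of two. For $j\in I_L$ we have $2^j\le n^{1/8}$, and in A also $1/x_j\le n^{1/8}$. Hence
$\|f_A\|_\infty\le2Ln^{3/16}\le n^{1/4}$ for $A\subset I_L$.

Call $\theta$ \emph{admissible} if it is supported on $I_L$ and $|\theta_j|\le n^{-1/3}$. Put
$P_\theta=P_0+\sum_j\theta_j\Delta_j$ and $G_\theta=G_{P_\theta}$. Then
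$\frac12P_0\le P_\theta\le\frac32P_0$. In A the law $P_\theta$ is calibrated. In B the risks at
$r_j$ and $r_{j+1}$ move by at most $2^{j/2+1}n^{-1/3}<2^{-j-3}$, which is less than half of each
adjacent gap. So $P_\theta$ is monotone and no risk crosses a threshold. In both cases
$\int(\mu-\tau_j)_+\,G_\theta(d\mu)=P_\theta e_j$ for every $j$. The affine functionals
\[
N_j(G)=b_j^{-1}\int(\mu-\tau_j)_+\,G(d\mu)-P_0f_j
\]
therefore satisfy $N_j(G_\theta)=\theta_j$ for every $j$, including $j\notin I_L$.

\paragraph{Separation.}
Let $\theta$ be admissible, $A\subset I_L$ and $0<\gamma\le n^{-1/3}$. We claim that
\begin{equation}
\sum_{j\in A}\big(\theta_j-N_j(G)\big)\ge\gamma|A|
\quad\Longrightarrow\quad D_G(P_\theta)\ge\gamma^2|A|/480.
\label{eq:sep}
\end{equation}
For $Q\in\cH(\{G\})$ we have $Qe_j=\E[(\mu-\tau_j)\one\{\phat>r_j\}]\le\int(\mu-\tau_j)_+dG$, so
$P_\theta f_j-Qf_j\ge\theta_j-N_j(G)$. With $h=h(P_\theta,Q)$, inequalities \eqref{eq:hell} and
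\eqref{eq:fA} give $\gamma|A|\le2h\sqrt{30|A|}+h^2n^{1/4}$. One of the two terms is at least
$\gamma|A|/2$, and either case gives \eqref{eq:sep}.

\paragraph{Mixtures.}
We use the second-moment method \cite{ingster}. Put
$\langle\theta,\theta'\rangle=\sum_j\beta_j\theta_j\theta_j'$. For a finite signed measure $\nu$ on
admissible vectors,
\begin{equation}
\Big\|\int P_\theta^{\otimes n}\,\nu(d\theta)\Big\|_1^2
\le\iint(1+\langle\theta,\theta'\rangle)^n\,d\nu\,d\nu
\le\iint e^{n\langle\theta,\theta'\rangle}\,d\nu\,d\nu.
\label{eq:mix}
\end{equation}
The first step is Cauchy--Schwarz under $P_0^{\otimes n}$. The second holds term by term,
because $\binom nk\le n^k/k!$ and $\iint\langle\theta,\theta'\rangle^k\,d\nu\,d\nu\ge0$.

\paragraph{Parts (a) and (b).}
Use A for (a) and B for (b). The argument adapts Wyner's soft covering \cite{wyner}. Let
$\nu_L$ be uniform on $\{1,-3\}^{I_L}$. Draw $B=\lceil e^{L/64}\rceil$ independent words
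$w^1,\dots,w^B$ from $\nu_L$, and let $\hat\nu_L$ be their empirical law. For a word $\omega$ put
$A(\omega)=\{j:\omega_j=1\}$. Call $\omega$ \emph{exposed} if $|A(\omega)|\ge L/4$ and
$\sum_{j\in A(\omega)}w^k_j\le0$ for all $k$. By Hoeffding's inequality, the expected
$\nu_L$-measure of the words that are not exposed is at most $e^{-L/8}+Be^{-L/32}$.

Put $t_0=1/600$. Since the words are independent and $\langle\omega,\omega\rangle\le2016L$,
\[
\E\iint e^{t_0^2\langle\omega,\omega'\rangle}\,d(\hat\nu_L-\nu_L)\,d(\hat\nu_L-\nu_L)
\le B^{-1}e^{2016\,t_0^2L}\le e^{-L/128}.
\]
The unexposed measure and this double integral are nonnegative. For each $L$, fix a list
of words for which their sum is at most its expectation. Both then tend to zero as
$L\to\infty$.

Put $t_n=t_0/\sqrt n$. Let $\cG$ be the convex hull of the laws $G_{t_nw}$, where $n$ runs over
all large integers and $w$ over the list for $L_n$. Now fix $n$, and let $\omega$ be exposed
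for $L=L_n$. Every generator $G$ of $\cG$ has $\sum_{j\in A(\omega)}N_j(G)\le0$. For generators with the
same $L$ this holds by exposure, and for the others the sum is zero. As the $N_j$ are
affine, it holds on all of $\cG$. By \eqref{eq:sep} with $\gamma=t_n$,
\[
D(P_{t_n\omega})\ge t_0^2L/(1920\,n).
\]
Each $P_{t_nw^k}$ is honest by Lemma~\ref{lem:relabel}. By \eqref{eq:mix}, a test of level
$\alpha$ therefore has average power at most $\alpha+o(1)$ against $P_{t_n\omega}$ with
$\omega\sim\nu_L$, uniformly in the test. The exposed words have measure $1-o(1)$, so the power
against one of them is at most $\alpha+o(1)$.

\paragraph{Part (c).}
Use B, and define $t>0$ by $224nt^2=\epsilon/\sqrt L$. Let $\cG_n$ consist of the $G_{t\omega}$ for
which $\omega\in\{\pm1\}^{I_L}$ has at least $L/4$ negative entries. Apply \eqref{eq:sep} with
$\theta=0$, $\gamma=t$ and $A=\{j:\omega_j=-1\}$. This gives
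$D(P_0)\ge t^2L/1920=c\,\epsilon\sqrt L/n$.

Let $\omega$ be uniform on $\{\pm1\}^{I_L}$. By \eqref{eq:mix},
\[
\|\E P_{t\omega}^{\otimes n}-P_0^{\otimes n}\|_1^2\le\prod_{j\in I_L}\cosh(nt^2\beta_j)-1
\le e^{\epsilon^2/2}-1\le\epsilon^2.
\]
The law $P_{t\omega}$ is honest except with probability $e^{-L/8}$. So the power against $P_0$
is at most $\alpha+e^{-L/8}+\epsilon/2$.

\paragraph{Part (d).}
Use either construction, with $\cG=\{G_0\}$. If $\theta$ is admissible and $\theta\le0$, then
$P_\theta$ is a relabeling of $P_0$, hence honest. In A, give the score $r_j$ to random portions
of the groups at $r_{j+1}$ and $r_{j-1}$, of masses $|\theta_j|2^{-j/2}\lambda_j$ and
$|\theta_j|2^{-j/2}(1-\lambda_j)$. In B, exchange the scores of random portions of the groups at
$r_j$ and $r_{j+1}$, each of mass $|\theta_j|2^{j/2+1}$.

We now follow the orthant argument of \cite{juditsky,blanchard}, using this fact from
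\cite[(6.5)]{blanchard}. For each integer $k\ge1$ there are laws $\pi_0$ on $[-1,0]$ and $\pi_1$
on $[-1,0]\cup\{1/(4k^2)\}$ with the same moments up to order $k$, such that
$\pi_1(\{1/(4k^2)\})\ge1/2$.

Take $k=2\log_2L$ and define $t>0$ by $224\,e\,nt^2=k/4$. We compare the two mixtures of
$P_{t\omega}^{\otimes n}$ in which the $\omega_j$, $j\in I_L$, are independent with law $\pi_0$ or
$\pi_1$. Condition on which $\Omega_j$, if any, contains each observation. The law of this
assignment does not depend on $\omega$, and given it both mixtures are products over $j$. If
$\Omega_j$ receives $n_j$ observations, the first step of \eqref{eq:mix}, applied within
$\Omega_j$, bounds the squared $L^1$ distance of the $j$th factors by
\[
4\sum_{l>k}\binom{n_j}{l}\Big(\frac{t^2\beta_j}{P_0(\Omega_j)}\Big)^l.
\]
Since $\E\binom{n_j}{l}=\binom nlP_0(\Omega_j)^l$, this has expectation at most
$4\sum_{l>k}(224\,e\,nt^2/l)^l\le4^{1-k}$. So the mixtures are within $L2^{1-k}=2/L$ in $L^1$.

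The first is a mixture of honest laws. Under the second, except with probability
$e^{-L/8}$, at least $L/4$ coordinates of $\omega$ equal $1/(4k^2)$. In that case \eqref{eq:sep} with
$\gamma=t/(4k^2)$ gives $D(P_{t\omega})\ge cL/(nk^3)$. Averaging the power as before completes
the proof. \qed

\subsection{The positive results}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Let $Q$ be honest. In the notation of \eqref{eq:hell},
\[
J(f)\le Pf-Qf-b^2\le h^2+2hb-b^2\le2h^2.
\]
Adding $a^2/4\le(b+h)^2/4$ gives
$J(f)+a^2/4\le\frac54h^2+\frac52hb-\frac34b^2\le4h^2$. The infimum over $Q$ gives
\eqref{eq:selfbound}.

Now let $\cG$ be convex, and let $F$ be the score marginal of $P$. Cut $[0,1]$ into $m$
intervals of length $1/m$, with preimages $B_1,\dots,B_m$ under $q_P$. Let $P^\flat$ be obtained
from $P$ by relabeling $B_k$ as $k/m$. Let $\cH_m$ be the set of honest laws with scores in
$\{1/m,\dots,1\}$, which is convex and nonempty. Let $\mathsf K$ be the relabeling that replaces
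$k/m$ by a draw from $F(\cdot\mid B_k)$, or by $0$ if $F(B_k)=0$. Then $\mathsf KP^\flat$ has score
marginal $F$ and a calibration curve within $1/m$ of $q_P$, so $h^2(P,\mathsf KP^\flat)\le2/m$. For
$Q\in\cH_m$ the law $\mathsf KQ$ is honest, and so
\[
\sqrt D\le h(P,\mathsf KQ)\le\sqrt{2/m}+h(P^\flat,Q).
\]

Regard $z\in[-1,1]^{2m}$ as a function of $(k/m,y)$, and put $\Phi(z,Q)=P^\flat z-Q(z+z^2)$. At a
point with masses $p$ and $q$, not both zero, the value $x=(p-q)/(2(p+q))$ gives
\[
(p-q)x-qx^2\ge\frac{(p-q)^2}{4(p+q)}\ge\tfrac14(\sqrt p-\sqrt q)^2.
\]
Hence $\max_z\Phi(z,Q)\ge h^2(P^\flat,Q)/4$. The function $\Phi$ is continuous, concave in $z$ on a
compact convex set, and affine in $Q$ on a convex set. Sion's theorem \cite{sion} therefore
gives $\max_z\inf_Q\Phi=\inf_Q\max_z\Phi$. Given $\epsilon>0$, taking $m$ large and rounding yields a
rational $z$ with $\Phi(z,Q)\ge D/4-\epsilon$ for all $Q\in\cH_m$.

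Let $S\in\cS$ be the score defined by the list $z_1,\dots,z_m$, with index function $k(\cdot)$. It
picks the best entry for each risk, so $PS^P\ge P^\flat z$. For honest $Q$, the relabeling
$s\mapsto k(q_P(s))/m$ produces $Q'\in\cH_m$ with $Q\,v(S^P)=Q'(z+z^2)$. Thus
$J(S^P)\ge D/4-\epsilon$.

If $P$ is calibrated, then $S^P=S$. If $P$ is monotone, then $S^P$ meets the definition of $\cM$
except that it may have irrational jump points. Extend its value at each such point over a
shrinking rational interval around that point. The resulting members of $\cM$ converge
pointwise to $S^P$, and have the same price by \eqref{eq:price}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\rho$ be the last term of \eqref{eq:devM} or \eqref{eq:devS}. Let $\hat J$ be the corresponding
empirical margin, $\hat Pf-\sigma(f)$ or $P_{\hat F}S-\sigma(S)$. In the second case $J$ and $D$ refer to
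$P_F$. On the event of Lemma~\ref{lem:deviation}, inequality \eqref{eq:selfbound} gives
\begin{equation}
1.01J-0.04D-\rho\le\hat J\le0.99J+0.04D+\rho.
\label{eq:compare}
\end{equation}
The event does not depend on the prior. So we may apply Lemma~\ref{lem:witness} to each
convex prior $\{G\}$ and use $D=\inf_GD_G$. This gives, on the respective events,
\begin{equation}
\tfrac15D(P)-\rho\le T_\cM\le3D(P)+\rho,\qquad
\tfrac15D(P_F)-\rho\le T_\cS\le3D(P_F)+\rho.
\label{eq:T}
\end{equation}
The lower bound on $T_\cM$ requires $P$ to be monotone. The other three bounds hold for all $P$.

\emph{(a)} Condition on the first half, and let $m=\lfloor n/2\rfloor$. Since $e^x\le1+v(x)$ on
$[-1,1]$, every honest $Q$ has $Qe^{\hat S}\le1+\sigma(\hat S)\le e^{\sigma(\hat S)}$. Markov's inequality
shows that Algorithm~\ref{alg:split} has level $\alpha$.

Let $P$ be calibrated, and apply \eqref{eq:devS} to the first half with $\delta=\alpha/2$. By
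\eqref{eq:compare} and Lemma~\ref{lem:witness} for the prior $\cG$, we have
$\hat J(\hat S)\ge D/5-\rho-1/n$. Hence $0.99J(\hat S)\ge0.16D-2\rho-1/n$. For large $C$ this gives
$J(\hat S)\ge D/10$, and then $P\hat S^2\le16D$ by \eqref{eq:selfbound}. Chernoff's bound with
$\lambda=1/320$ bounds the conditional probability of not rejecting by
\begin{equation}
\alpha^{-\lambda}\exp\big(m(-\lambda J(\hat S)+\lambda^2P\hat S^2)\big)
\le\alpha^{-\lambda}e^{-mD/6400}.
\label{eq:miss}
\end{equation}
This is at most $\alpha/2$ for large $C$.

\emph{(b)} Take $\delta=\alpha$ and reject if $T_\cM>\rho$. By \eqref{eq:T} this test has level $\alpha$,
and it has power at least $1-\alpha$ against monotone laws with $D>10\rho$.

\emph{(c)} Take $\delta=\alpha/2$ in Lemmas~\ref{lem:deviation} and~\ref{lem:screen}. Put
$r=\max(\rho,5C_\delta\sqrt{\log n}/n)$, which is $O_\alpha(\sqrt{\log n}/n)$. Reject if $T_\cS>4r$ and the
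screen is silent. By \eqref{eq:T}, a calibrated law with $D>25r$ is rejected with probability
at least $1-\alpha$.

For the level, let $Q\in\cH(\{G\})$ with $G\in\cG$, and let $F$ be its score marginal. If
$D(P_F)\le r$, then $T_\cS\le4r$ with probability at least $1-\delta$. Otherwise
$D':=D_G(P_F)>r$. Lemma~\ref{lem:witness} supplies $S\in\cS$ with $P_FS-\sigma_G(S)\ge D'/5$ and
$P_FS^2\le16D'$. Then $\Gamma=P_FS-QS\ge D'/5+QS^2$. It follows that $\Gamma>r/5$ and
$P_FS^2+QS^2\le80\Gamma$, so the screen fires with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:floors}]
The first two rows follow from Theorem~\ref{thm:upper} and from Theorem~\ref{thm:lower} with
$\epsilon<1-2\alpha$. The third follows from $D\le2$ and Proposition~\ref{prop:basic}(iii), applied
to $\phat=y\sim\mathrm{Bernoulli}(1/2)$ under the prior $\mu\le1/2$; here $D=2-\sqrt3$ by
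\eqref{eq:head}.

Now suppose $P$ is known. For a convex prior, replace $\hat S$ in Algorithm~\ref{alg:split} by a
payoff $S^P$ with margin at least $D/10$. Then \eqref{eq:miss} gives a floor of $O(1/n)$.
Proposition~\ref{prop:basic}(i) and \eqref{eq:head}, with $M=1/2$ and $u$ a small multiple of $1/n$,
give the matching lower bound. For a general prior, apply Theorem~\ref{thm:upper}(c) to the
pairs $(q_P(\phat_i),y_i)$, which is valid by Lemma~\ref{lem:relabel}. The matching lower bound is
Theorem~\ref{thm:lower}(c).
\end{proof}

\section{Finite-size behavior of the statistics}
\label{app:finite}

Order $\cZ$ by putting one value of $y$ first and then sorting by increasing or decreasing
score. This gives \emph{four orders}. Splitting by outcome and by sign, each $f\in\cM$ is
$g_1+g_2-g_3-g_4$, where the $g_k:\cZ\to[0,1]$ have disjoint supports and each is nonincreasing
in one of the four orders. For each order, the quantile transform represents a sample as a
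nondecreasing function of independent uniform variables $U_i$. Their ranks are those of the
sample, with ties broken at random.

\subsection{Proof of Lemma~\ref{lem:deviation}}

For \eqref{eq:devM}, put $\tilde f=f$. For \eqref{eq:devS}, which involves only the scores, we
may assume $P=P_F$, and we put $\tilde f(s,y)=sf(s,1)+(1-s)f(s,0)$. In both cases the
estimator is $\tilde Pf=n^{-1}\sum_i\tilde f(Z_i)$, with mean $Pf$. Suprema are over $\cM$ or $\cS$,
respectively. Let $\kappa=1/1200$.

\paragraph{Second moments.}
Fix an order and $x>0$. Suppose an initial segment $H$ has $n\hat P(H)>2nP(H)+x$. Taking
$k=\lfloor nP(H)\rfloor+1$, the count $V_k=\#\{i:U_i\le k/n\}$ then exceeds $2(k-1)+x$. Since
$\E e^{V_k}\le e^{(e-1)k}$, the probability that such an $H$ exists is at most
$e^{2-x}\sum_{k\ge1}e^{-(3-e)k}\le23e^{-x}$.

Each $g_k^2$ is an average of indicators of initial segments. Hence
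$X=\sup_fn(\hat Pf^2-2Pf^2)$ has $\Prob(X>4x)\le92e^{-x}$, and so $\E e^{X/8}\le93$. In the second
case $\tilde Pf^2=\E[\hat Pf^2\mid\text{scores}]$. By Jensen's inequality, in both cases,
\begin{equation}
\E\exp\Big(\tfrac n8\sup_f(\tilde Pf^2-2Pf^2)\Big)\le93.
\label{eq:iso}
\end{equation}

\paragraph{Symmetrization.}
We use the offset symmetrization of \cite{liang}. With independent fair signs $\xi_i$, put
\[
W_\pm=n\sup_f\big[\pm(\tilde P-P)f-\kappa\tilde Pf^2-\kappa Pf^2\big],\qquad
Y=\sup_f\sum_i\big[\xi_i\tilde f(Z_i)-\kappa\widetilde{f^2}(Z_i)\big].
\]
By Jensen's inequality, replacing $P$ in $W_\pm$ by an independent copy of $\tilde P$ can only
increase its exponential moments. Exchanging the two $i$th observations at random inserts
the sign $\xi_i$ and leaves the quadratic terms unchanged. The result is at most a sum of two
variables distributed as $Y$. Cauchy--Schwarz now gives
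$\E e^{\kappa W_\pm/8}\le\E e^{\kappa Y/4}$.

We show below that $\E e^{\kappa Y/4}$ is at most $(n+1)^2$ for $\cM$ and at most $(\log n)^C$ for $\cS$,
conditionally on any sample. Markov's inequality, applied to $W_+$, $W_-$ and \eqref{eq:iso},
then proves the lemma, because $3\kappa=1/400$.

\paragraph{Monotone payoffs.}
Split the sample by outcome and sort each part by score. On a part of size $k$, the values
of $f$ lie in a cone of monotone sequences. If $\Pi$ is the projection onto that cone, the
part contributes at most $\|\Pi\xi\|^2/(4\kappa)$ to $Y$.

We use a classical fact \cite[Ch.~2]{robertson}: for standard Gaussian $g\in\mathbb R^k$,
$\|\Pi g\|^2$ is distributed as $\chi^2_V$, where $V$ is the number of cycles of a uniform random
permutation of $k$ letters. Thus $\E e^{3\|\Pi g\|^2/8}=\E2^V=k+1$. Taking $\xi=\operatorname{sign}g$, we
have $\xi=\sqrt{\pi/2}\,\E[g\mid\xi]$. The map $\|\Pi\cdot\|$ is convex and positively homogeneous, so
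$\E e^{\|\Pi\xi\|^2/16}\le\E e^{\pi\|\Pi g\|^2/32}\le k+1$. The two parts use independent signs, which
gives the bound $(n+1)^2$.

\paragraph{Proper scores.}
Put $\ell_k=2^{-2^k}$ for $k\ge0$, and let $k^*$ be least with $\ell_{k^*}\le1/n$. Partition $[1/2,1]$
into the bands $\{\ell_k^2<1-p\le\ell_k\}$, $k<k^*$, and the terminal band $\{1-p\le\ell_{k^*}\}$.
Partition $[0,1/2)$ symmetrically. There are $O(\log\log n)$ bands. We have $Y\le\sum_bY_b$, where
$Y_b$ is the supremum restricted to the observations in band $b$, and the $Y_b$ use independent
signs. So it suffices to show that $\E e^{\kappa Y_b/4}\le3$.

Let $p_1\le\dots\le p_m$ be the scores in a nonempty band. Put $\psi_i=\tilde S(p_i)$ and
$\psi_i'=S(p_i,1)-S(p_i,0)\in[-2,2]$. The sequence $\psi'$ is nondecreasing, and the definition
of $S$ gives
\[
\widetilde{S^2}(p_i)=\psi_i^2+p_i(1-p_i)\psi_i'^2,\qquad
\psi_i'(p_{i+1}-p_i)\le\psi_{i+1}-\psi_i\le\psi_{i+1}'(p_{i+1}-p_i).
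\]
By monotonicity, $\psi_{i+1}'\le\|\psi'\|/\sqrt{m-i}$ and $-\psi_i'\le\|\psi'\|/\sqrt i$. Therefore
\[
|\psi_{i+1}-\psi_i|\le(p_{i+1}-p_i)\,\|\psi'\|/\sqrt{\min(i,m-i)}.
\]
With $\bar\xi$ the mean of the signs in the band, define
\[
\zeta_0=\sqrt m\,\bar\xi,\qquad
\zeta_i=\frac{\sum_{l>i}(\xi_l-\bar\xi)}{\sqrt{\min(i,m-i)}}\quad(1\le i<m).
\]
Each is a linear form in the signs with coefficient norm at most $1$, so
$\E e^{\zeta_i^2/4}\le\sqrt2$.

Consider a nonterminal band with parameter $\ell$. The weights $w_i=(p_{i+1}-p_i)/\ell$ sum to at
most $1$, and $p_i(1-p_i)\ge\ell^2/2$. Summation by parts gives
\begin{align*}
\sum_i\big[\xi_i\psi_i-\kappa\widetilde{S^2}(p_i)\big]
&\le|\zeta_0|\,\|\psi\|-\kappa\|\psi\|^2
+\ell\|\psi'\|\sum_{i\ge1}w_i|\zeta_i|-\tfrac\kappa2\ell^2\|\psi'\|^2\\
&\le\frac1\kappa\Big(\tfrac14\zeta_0^2+\tfrac12\sum_{i\ge1}w_i\zeta_i^2\Big).
\end{align*}
The coefficients in the last bracket sum to at most $1$, so convexity gives
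$\E e^{\kappa Y_b/4}\le\sqrt2$.

On a terminal band the $\psi_i$ differ by at most $2/n$. Hence
$\sum_i(\xi_i-\bar\xi)\psi_i=\sum_i\xi_i(\psi_i-\bar\psi)\le2$, and $Y_b\le\zeta_0^2/(4\kappa)+2$. This gives
$\E e^{\kappa Y_b/4}\le\sqrt2\,e^{\kappa/2}<3$. \qed

\subsection{Proof of Lemma~\ref{lem:screen}}

The screen is a weighted chi-square statistic in the style of \cite{ingster}. Put
$m=\lfloor n/2\rfloor$, and let $\ell\asymp\log n$ be least with $N:=2^\ell-1\ge m+1$.

\paragraph{A quadratic form.}
Divide $\{1,\dots,N\}$ into the blocks $[2^j,2^{j+1})$, $0\le j<\ell$. Let $E_l$ be the projection that
averages over $2^l$ equal subintervals of each block, acting as the identity on blocks with
fewer than $2^l$ points. The projections $\Pi_0=E_0$ and $\Pi_l=E_l-E_{l-1}$ are mutually
orthogonal and sum to the identity, and $\Pi_l$ has rank at most $\ell2^l$.

Let $z\in\mathbb R^N$ be nonnegative and nonincreasing. Its oscillations on the subintervals of
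block $j$ sum to at most $z_{2^j}$, and $\sum_j2^jz_{2^j}^2\le2\|z\|^2$. So for $l\ge1$,
\[
\|\Pi_lz\|^2\le\|z-E_{l-1}z\|^2\le\sum_j2^{j-l+1}z_{2^j}^2\le4\cdot2^{-l}\|z\|^2,
\]
and the final bound is trivial for $l=0$. The positive definite matrix
$K=\sum_l2^{-3l/4}\Pi_l$ thus has $z^\top K^{-1}z\le26\|z\|^2$. Consequently
\begin{equation}
\|K\|_F^2\le4\ell,\qquad(b^\top z)^2\le26\|z\|^2\,b^\top Kb\quad\text{for all }b\in\mathbb R^N.
\label{eq:K}
\end{equation}

\paragraph{The statistic.}
Let the data have law $Q$, with score marginal $F$. Draw fair signs $\xi_i$, and when $\xi_i=1$
replace $y_i$ by a fresh $\mathrm{Bernoulli}(\phat_i)$ draw. The modified pairs have law
$R=(P_F+Q)/2$, and $\E[\xi_i\mid Z_i]=\vartheta(Z_i)$, where $\vartheta=d(P_F-Q)/d(P_F+Q)$.

Fix one of the four orders and pass to the uniform variables $U_i$. The first $m$ of them cut
$[0,1]$ into cells $I_1,\dots,I_{m+1}$, of lengths $w_a$. For each of the next $m$ observations, let
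$a(i)$ be the index of its cell, which is determined by the ranks. Summing over these
observations, put
\[
T=\frac1{m(m-1)}\sum_{i\ne i'}\xi_i\xi_{i'}K_{a(i)a(i')}.
\]
The screen fires if $T>t:=\sqrt{128\ell/\delta}\,/m^2$ for at least one of the four orders.

Condition on the cells. Put $b_a=\int_{I_a}\vartheta$ and $\Lambda^2=\sum_{a,a'}w_aw_{a'}K_{aa'}^2$, and pad
vectors with zeros to length $N$. The conditional mean of $T$ is $u=b^\top Kb$. With
$W=\operatorname{diag}(w)$ we have $\|K^{1/2}WK^{1/2}\|_F=\Lambda$, so $\sum_aw_a(Kb)_a^2\le\Lambda u$. The
variance formula for $U$-statistics gives
\begin{equation}
\Var(T\mid\text{cells})\le4\Lambda u/m+4\Lambda^2/m^2.
\label{eq:varT}
\end{equation}
Uniform spacings satisfy $\E w_aw_{a'}\le2/m^2$, so $\E\Lambda^2\le8\ell/m^2$ by \eqref{eq:K}.

\paragraph{Calibrated laws.}
Here $\vartheta=0$. Hence $\E T^2\le32\ell/m^4$, and each order fires with probability at most $\delta/4$.

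\paragraph{Power.}
One of the four pieces $g$ of $f$ has $|R(\vartheta g)|\ge\Gamma/8$, and it satisfies $Rg^2\le40\Gamma$. Use its
order, and regard $g$ as a nonincreasing function on $[0,1]$. For $a\le m$, let $z_a$ be the value
of $g$ at the right endpoint of $I_a$, and let $z_a=0$ for $a>m$. Then $\E\|z\|^2=mRg^2\le40m\Gamma$, and
\[
|R(\vartheta g)-b^\top z|\le\eta:=\int_0^1g-\sum_aw_az_a.
\]
If $g$ is the indicator of an initial segment, then $\eta$ is the distance from its end back to
the preceding cut point or to $0$, so $\E\eta\le1/(m+1)$. Integrating over level sets gives the
same bound in general.

By Markov's inequality, with probability at least $1-\delta/2$,
\[
\eta\le\frac6{\delta m},\qquad\|z\|^2\le\frac{240\,m\Gamma}{\delta},\qquad\Lambda^2\le\frac{48\,\ell}{\delta m^2}.
\]
For large $C_\delta$ we then have $|b^\top z|\ge\Gamma/16$, and \eqref{eq:K} gives
\[
u\ge c\,\delta\,\Gamma/m\ge c'\delta\,C_\delta\sqrt\ell/m^2
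\]
with universal $c,c'$. Increasing $C_\delta$ makes $u\ge2t$ and makes $\Lambda/(mu)$ as small as we like.
By \eqref{eq:varT} and Chebyshev's inequality, the conditional probability that $T\le u/2$ is
then at most $\delta/2$. \qed

\end{document}
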